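\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}

\title{Small Outlier-Free Reward Ensembles from a Variance Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ensemble of reward functions is pairwise calibrated when its members split on comparisons in the same proportions as human annotators. Halpern, Micha, Procaccia, and Shapira proved that approximate calibration is possible with few rewards and without outliers. We give a short proof, with the same constants. An identity for binary votes turns the outlier bound into Chebyshev's inequality, applied to the same variance that controls the size of the ensemble. We also reprove their two accompanying theorems: hardness of exact calibration without the ellipsoid method, and generalization without pseudo-dimension.
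\end{abstract}

\section{Introduction}

People disagree about which responses a language model should give, and one reward function can take only one side of each comparison. Halpern, Micha, Procaccia, and Shapira~\cite{HMPS} therefore propose using a distribution over rewards whose votes reproduce the annotators' vote shares. They call this property \emph{pairwise calibration}.

Their main guarantee is that approximate calibration needs neither many rewards nor extreme ones. It has two parts. The bound on the number of rewards is a brief sampling argument. Most of the work goes into removing outliers. That proof introduces distances between pairs of rewards, bounds the distances to a reference reward, passes to an infimum over reference rewards, and then sorts, truncates, and renormalizes the ensemble.

These steps can be avoided. Up to an error controlled by calibration, a reward's disagreement with the population is the \emph{variance of the ensemble} plus the reward's \emph{squared distance from the ensemble's mean}. An outlier must therefore lie many standard deviations from the mean.

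\paragraph{Our results.}
We number the theorems as in the arXiv version of~\cite{HMPS} and use none of its lemmas. Section~\ref{sec:approach} gives the model and the variance identity. Section~\ref{sec:theory} states the main guarantee (Theorems~\ref{thm:small} and~\ref{thm:outlier}). Our principal contribution is the proof of Theorem~\ref{thm:outlier} in Appendix~\ref{app:outlier}. The sampling argument for Theorem~\ref{thm:small} is the original one. Pruning before sampling improves the combined statement (Corollary~\ref{cor:both}). For the accompanying results, we prove hardness (Theorem~\ref{thm:hard}) by a direct reduction from graph coloring, and generalization (Theorem~\ref{thm:gen}) by expanding a square, which also removes the dependence on ensemble size.

\paragraph{Related work.}
The closest work is~\cite{HMPS}, and we know of no other proof of its outlier theorem. From that proof we retain the ideas of comparing each reward with the ensemble's own predictions and of applying Markov's inequality. We also draw on three older lines of work.

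\emph{Sampling and random voters.} Approximating a mixture by sampling is Maurey's method~\cite{Pisier}. Our identity is the familiar decomposition of the Brier score. Averaging it recovers the known fact that a random voter has at most twice the optimal disagreement~\cite{ACN,MST}.

\emph{The linear ordering polytope.} The hardness proofs in~\cite{HMPS} and, more recently,~\cite{CSZ} invoke the general reduction from optimization to membership~\cite{GLS}. Another route combines hardness for correlation polytopes~\cite{Pitowsky} with their embedding as faces of linear ordering polytopes~\cite{Maksimenko}. Our reduction uses the encoding of independent sets by reversed pairs in~\cite[Lemma~1]{Maksimenko}, which goes back to Karp~\cite{Karp}, and a variant of McGarvey's device for adjusting one comparison at a time~\cite{McGarvey}. We add a gadget that lets all pairwise frequencies be specified without knowing a solution.

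\emph{Generalization of convex combinations.} Bounds independent of the number of components follow from standard Rademacher complexity and contraction arguments~\cite{BM,KP}, so the rate in Theorem~\ref{thm:gen} is not a new phenomenon. For squared loss, our argument does not need contraction.

\section{Our Approach}\label{sec:approach}

\paragraph{Notation.}
We use the model of~\cite{HMPS}. A \emph{triple} $z=(x,y_1,y_2)$ consists of a random context $x$ and two responses drawn from a base policy $\pi_0(\cdot\mid x)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to this distribution. A reward $r_\theta$, $\theta\in\Theta$, casts the \emph{vote}
\[
V_\theta(z)=\mathbf 1[r_\theta(x,y_1)>r_\theta(x,y_2)].
\]
Rewards do not tie distinct responses. We assume measurability throughout, and logarithms are natural.

A \emph{mixture} is a distribution $\mu$ on $\Theta$, with vote share $\hat p^\mu=\E_{\theta\sim\mu}V_\theta$. A \emph{$k$-ensemble} $\rr$ is a mixture of $k$ rewards $\theta_1,\dots,\theta_k$ with weights $\alpha_1,\dots,\alpha_k$. Each annotator votes according to some reward, so the population is itself a mixture. Its vote share is $p^\star$.

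\paragraph{Calibration and outliers.}
The \emph{disagreement score} $\Phi(\theta)$ is the probability that $r_\theta$ and a random annotator vote differently on a random triple. Given $z$, this probability is $p^\star(z)$ if $V_\theta(z)=0$ and $1-p^\star(z)$ otherwise. Hence
\begin{equation}\label{eq:phi}
\Phi(\theta)=\|V_\theta-p^\star\|_1 .
\end{equation}
Write $\Phi_{\min}=\inf_{\theta\in\Theta}\Phi(\theta)$.

\begin{definition}[\cite{HMPS}]
A mixture $\mu$ is \emph{$\eps$-pairwise calibrated} if $\|\hat p^\mu-p^\star\|_2^2\le\eps$, and \emph{perfectly} calibrated if this holds with $\eps=0$. A reward $r_\theta$ is a \emph{$(\beta,\gamma)$-outlier} if $\Phi(\theta)>\beta\Phi_{\min}+\gamma$.
\end{definition}

\paragraph{The variance identity.}
For a mixture $\mu$, put
\[
q=\hat p^\mu,\qquad s=\E_z[q(1-q)]\le\tfrac14,\qquad D(\theta)=\|V_\theta-q\|_2^2 .
\]

\begin{lemma}\label{lem:var}
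We have $\E_{\theta\sim\mu}D(\theta)=s$, and $\|V_\theta-q\|_1=s+D(\theta)$ for every $\theta\in\Theta$.
\end{lemma}

\begin{proof}
A Bernoulli variable with mean $q$ has variance $q(1-q)$. For $v\in\{0,1\}$, we have $|v-q|=q(1-q)+(v-q)^2$. Average both facts over $z$.
\end{proof}

\section{Theoretical Guarantees}\label{sec:theory}

We consider in turn how many rewards calibration requires, whether any of them must be outliers, and how well calibration can be estimated from data.

\subsection{Exact and Approximate Calibration}

Suppose first that there is one context, that $\pi_0$ has full support on $m$ responses, and that every ranking of the responses is induced by a reward. A table of rational numbers $p(u,v)$, indexed by pairs of distinct responses, is \emph{realizable} if some random ranking has $\Pr[u\succ v]=p(u,v)$ for all pairs.

\begin{theorem}\label{thm:hard}
Deciding realizability is NP-hard under many-one reductions, even for tables with a common denominator $O(m^2)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm constructs a perfectly calibrated ensemble from the table $p^\star$.
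\end{theorem}

The proof (Appendix~\ref{app:hard}) writes down an explicit population and alters some entries of its table. The altered table is realizable exactly when a given graph is $3$-colorable.

We now return to the general model and allow an error.

\begin{theorem}\label{thm:small}
For every $\eps>0$, some ensemble of size $\lceil 1/(4\eps)\rceil$ is $\eps$-pairwise calibrated.
\end{theorem}

The reason (Appendix~\ref{app:small}) is that averaging $k$ independent draws divides the variance $s$ by $k$.

\subsection{Removing Outliers}

\begin{theorem}\label{thm:outlier}
Let $\rr$ be an $\eps$-pairwise calibrated $k$-ensemble, let $\beta\ge2$, and set $\gamma=(\beta+1)\sqrt\eps$. The $(\beta,\gamma)$-outliers in $\rr$ have total weight at most $\frac1{\beta-1}$. Moreover, from $\rr$ one can compute an ensemble $\rr'$ that has at most $k$ members, contains no $(\beta,\gamma)$-outlier, and is $\bigl(\sqrt\eps+\frac1{\beta-1}\bigr)^2$-pairwise calibrated.
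\end{theorem}

The proof (Appendix~\ref{app:outlier}) deletes the members with $D(\theta)>(\beta-1)s$ and gives their weight to one survivor. As in~\cite{HMPS}, the computation takes expectations of the members' votes over triples and has no access to $p^\star$.

Applying Theorem~\ref{thm:small} and then Theorem~\ref{thm:outlier} gives a small outlier-free ensemble. Taking the steps in the opposite order eliminates both the slack $\gamma$ and the cross term in the error.

\begin{corollary}\label{cor:both}
For all $k\ge1$ and $\beta\ge2$, some $k$-ensemble contains no $(\beta,0)$-outlier and is $\bigl(\frac1{4k}+\frac1{(\beta-1)^2}\bigr)$-pairwise calibrated.
\end{corollary}

\subsection{Generalization}

A dataset consists of $N$ independent copies $(z_i,p_i)$ of $(z,p)$, where $p$ is the vote share on $z$ of $n$ randomly drawn annotators. Define
\[
\widehat{\mathcal L}(\rr)=\frac1N\sum_{i=1}^N\bigl(\hat p^\rr(z_i)-p_i\bigr)^2,
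\qquad
\mathcal L'(\rr)=\|\hat p^\rr-p^\star\|_2^2+\E\bigl[(p-p^\star(z))^2\bigr].
\]
Since $\E[p\mid z]=p^\star(z)$, we have $\mathcal L'(\rr)=\E[(\hat p^\rr(z)-p)^2]$. Let $d$ be the VC dimension of $\{V_\theta:\theta\in\Theta\}$.\footnote{The class in~\cite{HMPS} uses $\ge$ in place of $>$. Swapping $y_1,y_2$ and complementing the output converts one class into the other, so their dimensions agree.}

\begin{theorem}\label{thm:gen}
Let $N\ge d\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all ensembles $\rr$, of all sizes, satisfy
\[
\bigl|\mathcal L'(\rr)-\widehat{\mathcal L}(\rr)\bigr|
\le\sqrt{\frac{10d\log(eN/d)}N}+\sqrt{\frac{\log(1/\delta)}{2N}} .
\]
\end{theorem}

The bound for $k$-ensembles in~\cite{HMPS} has first term $\sqrt{2d'\log(eN/d')/N}$, where $d'=20(d+1)k\log(2(d+1)k)$. As usual for bounds based on Sauer's lemma, we read it with $N\ge d'$. Appendix~\ref{app:gen} proves Theorem~\ref{thm:gen} by reducing to two rewards at a time, and then recovers that bound.

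\section{Discussion}

The order $\beta^{-2}$ of the pruning cost cannot be improved. Take one context and two equally likely responses, and let a fraction $w\in(0,\frac1{\beta+1})$ of the annotators prefer the second response. The two rankings have disagreement scores $w/2$ and $(1-w)/2$, so the minority ranking is a $(\beta,0)$-outlier. Every ensemble that omits it has calibration error $w^2/2$.

The simplifications are of different kinds. The proofs of Theorems~\ref{thm:outlier} and~\ref{thm:gen} are substantially shorter than the originals. The proof of Theorem~\ref{thm:hard} is of comparable length, but it is entirely combinatorial and its only outside ingredient is the NP-hardness of $3$-coloring.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Hardness (Theorem~\ref{thm:hard})}\label{app:hard}

We reduce from graph $3$-colorability, which is NP-hard~\cite{GJS}. Given a graph with nonempty vertex set $U$, let $W=U\times\mathbb Z_3$. Two distinct elements of $W$ \emph{conflict} if they have the same vertex, or have adjacent vertices and the same color. The conflict-free subsets of $W$ of size at least $|U|$ are exactly the proper $3$-colorings.

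\paragraph{The table.}
The responses are $h$, $\ell$, and $a_w,b_w,c_w$ for $w\in W$. Let $P$ be the partial order generated by
\[
h\succ a_w\succ c_w\succ\ell,\qquad c_w\succ b_w,\qquad
a_w\succ b_{w'}\quad\text{whenever $w,w'$ conflict.}
\]
For a conflict-free set $S$, let $\tau_S$ be a ranking of the form
\[
\{c_w\}_{w\in W}\succ\ell\succ h\succ
\{a_w\}_{w\notin S}\succ\{b_w\}_{w\in S}\succ
\{a_w\}_{w\in S}\succ\{b_w\}_{w\notin S},
\]
with any fixed order inside each block. Only the order among the $a$'s and $b$'s depends on $S$, and $b_{w'}\succ a_w$ holds exactly when $w,w'\in S$. Therefore:
\begin{quote}
$(*)$ The $P$-comparable pairs on which $\tau_S$ and $\tau_\varnothing$ differ are exactly the pairs $\{a_w,b_w\}$ with $w\in S$.
\end{quote}

For each $P$-incomparable pair $e=\{u,v\}$, choose two linear extensions $\sigma_e,\sigma'_e$ of $P$ that differ only on $e$. To obtain them, list everything above $u$ or $v$ consistently with $P$, then $u,v$ in either order, and then the remaining responses consistently with $P$.

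Form a population with one voter for each $\sigma_e$, one for each $\sigma'_e$, and one for $\tau_\varnothing$. It has $K=O(m^2)$ voters, all of whom prefer $a_w$ to $b_w$. Let $p$ be its table of vote shares, altered by setting
\[
p(b_w,a_w)=\frac1{3K},\qquad p(a_w,b_w)=1-\frac1{3K}\qquad(w\in W).
\]
This table has common denominator $3K$ and is computable in polynomial time.

\paragraph{From a coloring to a realization.}
The three cyclic shifts of a proper coloring partition $W$ into conflict-free sets $S_0,S_1,S_2$. Replace the voter $\tau_\varnothing$ by $\tau_{S_0},\tau_{S_1},\tau_{S_2}$, each with weight $1/(3K)$. By $(*)$, the resulting distribution matches $p$ on every comparable pair. On an incomparable pair $e$, its error is at most $1/K$. Correct this by moving weight between $\sigma_e$ and $\sigma'_e$. Each has weight $1/K$ available, and no other pair is affected.

\paragraph{From a realization to a coloring.}
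Consider a random ranking that realizes $p$. With probability one it satisfies $h\succ a_w$, $c_w\succ\ell$, $c_w\succ b_w$, and $a_w\succ b_{w'}$ for conflicting $w,w'$. The random set $S=\{w:b_w\succ a_w\}$ is thus conflict-free, since a conflict would give the cycle $b_w\succ a_w\succ b_{w'}\succ a_{w'}\succ b_w$.

The event $\ell\succ h$ implies $c_w\succ a_w$. Both events have probability $1/K$, so they coincide almost surely. If $w\in S$, then $c_w\succ b_w\succ a_w$, and hence $\ell\succ h$. Consequently,
\[
\Pr[S\ne\varnothing]\le\frac1K,\qquad\text{while}\qquad
\E|S|=\frac{|W|}{3K}=\frac{|U|}K .
\]
Some ranking in the support therefore has $|S|\ge|U|$, and its set $S$ is a proper coloring.

Finally, suppose an algorithm finds perfectly calibrated ensembles for realizable tables in polynomial time. Run it on $p$ up to its time bound, and test whether any ranking it returns yields a proper coloring in this way. This decides $3$-colorability. \qed

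\subsection{Proof of the Size Bound (Theorem~\ref{thm:small})}\label{app:small}

Draw $\theta_1,\dots,\theta_k$ independently from a mixture $\mu$. The functions $V_{\theta_j}-q$ are independent and have mean zero, so Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:sample}
\E\Bigl\|\frac1k\sum_{j=1}^kV_{\theta_j}-p^\star\Bigr\|_2^2
=\|q-p^\star\|_2^2+\frac sk .
\end{equation}
When $\mu$ is the population, $q=p^\star$, so some draw has error at most $1/(4k)$. \qed

\subsection{Proof of the Outlier Bound (Theorem~\ref{thm:outlier})}\label{app:outlier}

Take $\mu=\rr$ in Lemma~\ref{lem:var}. Since $\|q-p^\star\|_1\le\|q-p^\star\|_2\le\sqrt\eps$, the lemma and~\eqref{eq:phi} give
\[
|\Phi(\theta)-s-D(\theta)|\le\sqrt\eps\qquad\text{for every }\theta\in\Theta .
\]
As $D\ge0$, it follows that $s\le\Phi_{\min}+\sqrt\eps$. Call $\theta$ \emph{far} if $D(\theta)>(\beta-1)s$. A reward that is not far is not an outlier, because
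\[
\Phi(\theta)\le\beta s+\sqrt\eps\le\beta\Phi_{\min}+(\beta+1)\sqrt\eps .
\]

The mean of $D$ under $\rr$ is $s$. By Markov's inequality, the far members have total weight $w\le\frac1{\beta-1}$ (and $w=0$ if $s=0$). Also, some member $\theta_0$ has $D(\theta_0)\le s$, and it is not far since $\beta\ge2$.

Obtain $\rr'$ by deleting the far members and giving their weight to $\theta_0$. This uses only $D$ and $s$, which are computed from $\rr$. It changes the vote share on each triple by at most $w$, so $\|\hat p^{\rr'}-p^\star\|_2\le\sqrt\eps+\frac1{\beta-1}$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:both}]
The preceding proof works for any mixture. Apply it to the population, with $\eps=0$. The resulting mixture has no $(\beta,0)$-outlier and has error at most $(\beta-1)^{-2}$. Draw $k$ rewards from it and use~\eqref{eq:sample}.
\end{proof}

\subsection{Proof of the Generalization Bound (Theorem~\ref{thm:gen})}\label{app:gen}

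Write $\widehat\E$ for the average over the dataset. We use three textbook facts~\cite{MRT}.
\begin{enumerate}
\item \emph{Sauer's lemma.} A binary class of VC dimension $d\ge1$ has at most $(eN/d)^d$ restrictions to any $N\ge d$ points.
\item \emph{Symmetrization and Massart's lemma.} If a class $\mathcal G$ takes values in an interval of length $B$ and has at most $T$ restrictions to any $N$ points, then $\E\sup_{g\in\mathcal G}|\E g-\widehat\E g|\le B\sqrt{2\log(2T)/N}$.
\item \emph{McDiarmid's inequality.} If changing one of $N$ independent inputs changes $Z$ by at most $1/N$, then $Z\le\E Z+\sqrt{\log(1/\delta)/(2N)}$ with probability at least $1-\delta$.
\end{enumerate}

Let $Z=\sup_\rr|\mathcal L'(\rr)-\widehat{\mathcal L}(\rr)|$, over ensembles of all sizes, and put $g_{\theta,\theta'}(z,p)=(V_\theta(z)-p)(V_{\theta'}(z)-p)$. Every loss is a convex combination of these functions:
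\[
(\hat p^\rr(z)-p)^2=\sum_{i,j}\alpha_i\alpha_j\,g_{\theta_i,\theta_j}(z,p).
\]
Hence $Z\le\sup_{\theta,\theta'}|\E g_{\theta,\theta'}-\widehat\E g_{\theta,\theta'}|$. The functions $g_{\theta,\theta'}$ take values in $[-\frac14,1]$ and, by the first fact, have at most $T=(eN/d)^{2d}$ restrictions to $N$ points. Since $\log(2T)\le3d\log(eN/d)$, the second fact gives
\[
\E Z\le\frac54\sqrt{\frac{6d\log(eN/d)}N}\le\sqrt{\frac{10d\log(eN/d)}N}.
\]
Losses lie in $[0,1]$, so the third fact applies to $Z$ and proves the theorem. \qed

\paragraph{Recovering the original bound.}
Let $N\ge d'$, and set $t=\log(eN/d')\ge1$ and $\lambda=d'/d\ge20\log4>27$. In this range $5(1+\log\lambda)\le\lambda$, so
\[
10d\log(eN/d)=10d(t+\log\lambda)\le10dt(1+\log\lambda)\le2d'\log(eN/d').
\]
In the remaining case $d=0$, the proof above applies with $T=1$. It gives $\E Z\le\frac54\sqrt{2\log2/N}\le\sqrt{2d't/N}$, because $d'\ge20\log2$.

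\end{document}
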